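# How Long Is the Long Run? Optimal Policies and a Speed Limit in Welfare Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

A welfare policy that succeeds in the long run may take a long time to do so. We determine how long in the model of Wu, Abebe, Hardt, and Stoica, where welfare decays without treatment and a planner can treat a fixed number of people per period. That work compares Rawlsian and utilitarian policies in the infinite-time limit. We optimize over all policies, at every budget and every horizon. When the budget cannot sustain everyone, we prove that every policy falls short of the best long-run growth rate by order $T^{-\gamma}$ at horizon $T$. The exponent is an explicit ratio of logarithms that measures the Matthew effect, and it can be arbitrarily close to zero. In large populations, a waiting list with a means test attains this rate at all horizons at once, without knowing any treatment effect. When the budget exceeds the cost of sustaining everyone by $\varepsilon$ per person, ending poverty takes time of order $\varepsilon^{-1/\gamma}$. We also find the optimal welfare and exponent for heterogeneous populations.

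## 1 Introduction

A planner with a limited budget must decide repeatedly whom to help. Wu, Abebe, Hardt, and Stoica [14] showed that the ranking of two familiar answers depends on the horizon. Treating those who gain most does better at first. With a large enough budget, treating the worst-off does better in the end.

This finding raises two questions. What is the best that any policy can do? And how long must a society wait for it? An asymptotic guarantee is of little use if the limit lies beyond a lifetime, and one might hope that a better informed planner could shorten the wait.

We answer both questions for large populations. The wait is governed by a power law whose exponent is fixed by the welfare dynamics. Full information does not improve the exponent, and a simple rule attains it.

### 1.1 Our contributions

In the model, a treated individual gains between $f^-$ and $f^+$ per period in expectation, and an untreated individual loses between $g^-$ and $g^+$. Under the Matthew effect, the well-off gain more and lose less. The planner treats a share $m$ of the population per period. Two numbers govern our results:

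$$
\mu=\frac{g^-}{f^++g^-},\qquad \gamma=\frac{\log(1+g^-/f^+)}{\log(1+g^+/f^-)}\in(0,1).
$$

The first is the share of periods in which a well-off person must be treated to remain well-off. The second sets the speed of progress. Our main result can be summarized as follows.

> In a large population with budget $m\le\mu$, the best growth rate achievable at horizon $T$ falls short of its long-run limit by order $T^{-\gamma}$. For $m>\mu$, this slow phase lasts for a time of order $(m-\mu)^{-1/\gamma}$. One policy that observes only welfare levels attains these orders at all budgets and horizons.

The lower bound holds for a planner who knows the dynamics and the horizon. It holds from every bounded initial condition, even if everyone starts out well-off. Its proof prices a treatment at time $t$ at about $t^{\gamma-1}$. Under these prices, early and late rescues from poverty cost the same.

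The result includes the budgets between the survival and ruin conditions of [14], which that work leaves open. We also treat populations whose members have different bounds $f^\pm,g^\pm$, for which [14] compares policies by simulation (Section 5.2).

### 1.2 Related work

The model is due to Wu et al. [14], who extend the effort-allocation model of Radner and Rothschild [10] to state-dependent drifts. Both papers compute asymptotic growth rates of particular policies. Neither gives a convergence rate for the optimum over all policies.

Barrett, Carter, and Ikegami [2] and Ikegami et al. [9] use numerical poverty-trap models to show that protecting vulnerable households can reduce later poverty more than targeting the poorest. Our policy shares their idea of putting protection before new rescues. The geometric growth of rescue times is familiar from the scheduling of deteriorating jobs [3]. It also appears in the repair model of Gehlot, Sundaram, and Ukkusuri [6], where a repaired component needs no further attention. In our setting a rescued person needs support forever, and the exponent comes from the balance between this cost and the cost of delay. Tang and Tsai [12] solve a related drift-allocation problem with absorption and no Matthew effect, in which helping the laggard is asymptotically optimal.

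The model is a restless bandit [13] with unbounded, transient arms. Time-dependent prices on the budget are a standard tool for such problems [8, 1]. Our contribution is a price sequence and potential that give the sharp dependence on the horizon. Serving requests in a fixed order, so that the served group expands, is the idea of the ID policy of Hong, Xie, Chen, and Wang [7]. They study finite-state arms in steady state. We also use pairwise dependent rounding [4, 11].

## 2 A model of welfare dynamics over finite horizons

**Preliminaries.** There are $N$ individuals, and $U_i(t)$ is the welfare of individual $i$ at time $t=0,1,\dots$. In each period the planner chooses $a_i(t)\in\{0,1\}$ with $\sum_i a_i(t)=M$. We write $m=M/N$ and $Z_i(t+1)=U_i(t+1)-U_i(t)$.

### 2.1 Welfare dynamics

Let $\mathcal F_t$ be the history up to and including the allocation at time $t$. Following [14], each individual has a return function $f_i$ and a decay function $g_i$, and

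$$
\mathbb E[Z_i(t+1)\mid\mathcal F_t]=d_i(U_i(t),a_i(t)),\qquad d_i(u,x):=xf_i(u)-(1-x)g_i(u).
$$

### 2.2 Social policies

A *policy* is any rule for choosing the allocation from the past. It may be randomized, and it may depend on the dynamics and the horizon. Examples are the Rawlsian policy min-U and the utilitarian policy max-U of [14], which treat the $M$ worst-off and the $M$ best-off individuals, respectively.

The **list policy** fixes an arbitrary order $1,\dots,N$ and uses the slowly rising line $L(t)=\log^2(t+3)$. Let $\operatorname{clip}$ denote projection onto $[0,1]$. Each period has three steps.

1. *Means test.* Individual $i$ has a claim $y_i(t)=\operatorname{clip}(2-U_i(t)/L(t))$. The claim is full below the line and phases out at twice the line.
2. *Waiting list.* Claims are granted in order while the budget lasts: $x_i(t)=\min\{y_i(t),(M-\sum_{j<i}y_j(t))^+\}$. Any surplus is distributed arbitrarily, subject to $x_i(t)\le1$.
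3. *Lottery.* While $x(t)$ has two fractional coordinates, a random amount with mean zero is moved between them so that both stay in $[0,1]$ and one becomes integral. The result is $a(t)$. It treats exactly $M$ people and treats $i$ with probability $x_i(t)$.

We call $i$ *served* at time $t$ if $x_i(t)\ge y_i(t)$.

**Policy goal.** We use the finite-horizon version of the objective in [14], in expectation.

**Definition 1 (Social welfare at horizon $T$).** For a policy $\pi$, let
$$\bar R_\pi(T)=\frac1N\sum_{i=1}^N\frac{\mathbb E[U_i(T)-U_i(0)]}{T}.$$

### 2.3 Modeling choices

**Assumption 1 (Modeling conditions).**

- (a) Each $f_i$ is non-decreasing and each $g_i$ is non-increasing.
- (b) The $f_i$ have a common infimum and supremum $0<f^-<f^+$. The $g_i$ have a common infimum and supremum $0<g^-<g^+$.
- (c) There are $A,\theta>0$ such that, for all $i$ and $u\ge0$, each of $f^+-f_i(u)$, $g_i(u)-g^-$, $f_i(-u)-f^-$, and $g^+-g_i(-u)$ is at most $Ae^{-\theta u}$.

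**Assumption 2 (Regularity conditions).** There are constants $D,z^*,l>0$ and $B\ge\max\{f^+,g^+\}$ such that:

- (a) $|U_i(0)|\le D$ and $|Z_i(t+1)|\le B$.
- (b) Given $\mathcal F_t$, the variables $Z_1(t+1),\dots,Z_N(t+1)$ are independent.
- (c) $\mathbb P(Z_i(t+1)\le -z^*\mid\mathcal F_t)\ge l$.

Compared with [14], we require bounded initial welfare and a strict Matthew effect, and we add the tail condition 1(c). The piecewise linear and sigmoid functions simulated in [14] satisfy this tail condition.

We use the notation

$$
\lambda=f^++g^-,\qquad \alpha=1+\frac{g^-}{f^+}=\frac1{1-\mu},\qquad \beta=1+\frac{g^+}{f^-},
$$

so that $\beta^\gamma=\alpha$. The ruin condition of [14] reads $m<\mu$, and the survival condition reads $m>1-1/\beta$.

Throughout, $m\ge m_0$ for a fixed $m_0>0$. The letters $c,C$ denote positive constants that depend only on $m_0$ and the constants in the assumptions. They do not depend on $N$, $m$, the horizon, or the policy.

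## 3 Optimal social welfare at every budget and horizon

Define

$$
R^*=\begin{cases}-(1-m/\mu)\,g^+,& m\le\mu,\\ mf^+-(1-m)g^-,& m>\mu,\end{cases}
\qquad
T_*=\begin{cases}\infty,& m\le\mu,\\ (m-\mu)^{-1/\gamma},& m>\mu.\end{cases}
$$

The *regret* $\operatorname{Reg}_\pi(T)=T\,(R^*-\bar R_\pi(T))$ is the welfare lost per person relative to growth at rate $R^*$.

**Theorem 1 (Main result).** *Under Assumptions 1 and 2, the following hold for all $N$ and $T\ge1$.*

*(a) Every policy $\pi$ satisfies*
$$\operatorname{Reg}_\pi(T)\ge c\min\{T,T_*\}^{1-\gamma}-C.$$

*(b) The list policy satisfies*
$$\operatorname{Reg}_{\rm list}(T)\le C\min\{T,T_*\}^{1-\gamma}+CT/\sqrt N.$$

Thus $R^*$ is the optimal long-run social welfare of a large population. If $m\le\mu$, $T\ge C$, and $N\ge T^{2\gamma}$, then

$$
cT^{-\gamma}\le R^*-\sup_\pi\bar R_\pi(T)\le R^*-\bar R_{\rm list}(T)\le CT^{-\gamma}.
$$

*Proof sketch.* A person who sinks without treatment until time $t$ has welfare near $-g^+t$. Rescuing them takes one treatment slot until time $\beta t$. Afterwards they need only a share $\mu$ of that slot, and a share $1/\alpha$ is released for further rescues. So whenever time is multiplied by $\beta$, the budget not yet committed to maintenance is divided by $\alpha$. This produces the power $t^{-\gamma}$. Theorem 2 shows that no policy is faster, and Theorem 3 shows that the list policy keeps this pace despite the noise. Appendix A gives complete proofs, including the passage from poverty rates to welfare. ∎

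**Policy comparison.** Under the ruin condition, [14] obtains the long-run rate $mf^+-(1-m)g^+$ for max-U and a lower rate for min-U. The optimum $R^*$ exceeds the max-U rate by $mf^+(g^+/g^--1)$. For $m>\mu$, the optimum equals the rate that [14] obtains for min-U under the stronger survival condition.

## 4 Poverty rates under different policies

### 4.1 A speed limit for every policy

**Theorem 2.** *Under Assumptions 1 and 2, every policy satisfies, for all $t\ge1$ and $z\ge0$,*

$$
\frac1N\sum_i\mathbb P(U_i(t)\ge-z)\le\frac m\mu-c\,t^{-\gamma}+\frac{C(1+z)}t .
$$

*Proof sketch.* Charge $\gamma t^{\gamma-1}$ for a treatment at time $t$. Without noise, a rescue that begins at $t$, followed by maintenance until $T$, costs

$$
(\beta t)^\gamma-t^\gamma+\mu\big(T^\gamma-(\beta t)^\gamma\big)=\mu T^\gamma ,
$$

whatever $t$ is. The whole budget is worth $mT^\gamma$ per person. A fixed loss early on therefore removes a share of order $T^{-\gamma}$ from those who can be well-off at $T$.

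We build a potential that makes this accounting valid under noise, with bounded total error. We then show that noise forces an early loss larger than that error. The planner must either pay early for a buffer against shocks or let people fall back. ∎

### 4.2 Poverty under the list policy

**Theorem 3.** *Let Assumptions 1 and 2 hold, and let $n^*=\min\{N,\lfloor M/\mu\rfloor\}$. Under the list policy there is a random variable $\sigma\ge1$ with $\mathbb E\sigma^2\le C$ such that, almost surely, for all $t\ge1$,*

$$
\frac{\#\{i\le n^*:U_i(t)\le L(t)\}}N\le\Big(C(\sigma/t)^\gamma+\frac C{\sqrt N}-\big(\tfrac m\mu-1\big)^+\Big)^++\frac1{t^2}.
$$

*Proof sketch.* The phase-out makes the welfare of a served person revert to $(2-\mu)L(t)$, where their claim equals $\mu$. Suppose the first $n$ people are served from time $t$ on. From about time $\beta t$ on, their claims total at most about $\mu n$. The first $M+(1-\mu)n$ people are then served, up to a small error, and we iterate. ∎

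**Corollary 1 (Time to end poverty).** *Let $m>\mu$, and let $P(t)$ be the expected share of individuals with negative welfare. Every policy has $P(t)\ge ct^{-\gamma}$ for $C\le t\le cT_*$. If $N\ge C(m-\mu)^{-2}$, the list policy has $P(t)\le C(m-\mu)(T_*/t)^2$ for all $t\ge1$.*

## 5 Illustration of the results and modeling choices

### 5.1 The size of the exponent

The table evaluates our formulas for $f^+=2$ and $f^-=g^+=1$. In every row the survival condition requires $m>1/2$.

| $g^-$ | Budget threshold $\mu$ | Exponent $\gamma$ | Factor in $T$ that halves $T^{-\gamma}$ |
|---|---|---|---|
| 0.8 | 0.286 | 0.485 | 4.2 |
| 0.4 | 0.167 | 0.263 | 13.9 |
| 0.2 | 0.091 | 0.138 | 155 |

Here a stronger Matthew effect makes it cheaper to sustain everyone, but much slower to realize the benefit.

### 5.2 Heterogeneous populations

Suppose there are finitely many types, and that Assumption 1(b) holds only within each type. Type $k$ has population share $\nu_k>0$ and its own constants $f_k^\pm,g_k^\pm,\lambda_k,\mu_k,\gamma_k$. In this subsection the shares and the budget $m\in(0,1)$ are fixed, and $c,C$ may depend on them.

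Each type offers two uses of the budget:

- *Maintenance* absorbs up to $\nu_k\mu_k$ and yields $\iota_k=g_k^+/\mu_k$ per unit.
- *Growth* absorbs up to $\nu_k(1-\mu_k)$ and yields $\lambda_k<\iota_k$ per unit.

Assume that all these yields are distinct, and spend $m$ in decreasing order of yield. Define $R^*$ as the total yield minus $\sum_k\nu_kg_k^+$. Let $\mathcal K$ be the set of types that receive maintenance spending. With one type, $R^*$ agrees with Section 3.

**Theorem 4.** *The following hold for all $T\ge2$.*

*(a) Suppose nothing is spent on growth, and let $\gamma^*=\max_{k\in\mathcal K}\gamma_k$. Every policy has regret at least $cT^{1-\gamma^*}-C$. A suitably ordered list policy has regret at most $CT^{1-\gamma^*}+CT/\sqrt N$.*

*(b) Otherwise, every policy has regret at least $-C\log^2T$. A list policy with a suitable order and surplus rule has regret at most $C\log^5T+CT/\sqrt N$.*

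The power law thus persists exactly when the long-run optimum spends the whole budget on maintenance. In that case our list puts the type with the largest exponent *last* among those it will sustain, since that type suffers least from waiting. These lists use knowledge of the types. The proof is in Appendix B.

## 6 Discussion

A long-run welfare guarantee should come with a time scale. In this model the time scale is set by two ratios of decay to return, one among the well-off and one among the poor. Within a single type, knowledge of individual treatment effects does not change the exponent. A slow approach to the long-run optimum is therefore not by itself evidence of poor targeting.

When $m<\mu$, the list policy leaves part of the population in decline. Theorem 2 shows that no policy can sustain a share above $m/\mu$, but it does not say who should be sustained.

Our bounds match up to constants, and only when the term $T/\sqrt N$ does not dominate. We have not optimized the constants, and the horizon at which the lower bound takes effect depends on $D$. The sharp dependence on $N$ remains open, as does the case of functions that approach their limits slowly.

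## A Complete proofs

Proposition 1 and Lemmas 1 and 2 allow finitely many types, so that Appendix B can reuse them. We drop the index when discussing one individual. Constants $c,C$ may change between lines, while numbered constants are fixed.

The only external result we use is the Azuma–Hoeffding inequality [5]. If a martingale starts at $0$ and has increments bounded in absolute value by $b_1,\dots,b_n$, its final value $X$ satisfies $\mathbb Ee^{\vartheta X}\le e^{\vartheta^2\sum b_j^2/2}$. Consequently $\mathbb P(X\ge x)\le e^{-x^2/(2\sum b_j^2)}$ for $x\ge0$.

Note that $af^+-(1-a)g^-=\lambda(a-\mu)$. By Assumption 1, there are constants $\varepsilon_0,H_0>0$ such that

$$
d(u,a)\le\lambda(a-\mu)-\varepsilon_0\mathbf 1\{u\le-H_0\}.\tag{1}
$$

### A.1 The speed limit

Theorem 2 is the one-type case of the following statement.

**Proposition 1.** *Fix $\gamma\in(0,1)$, and let $\mathcal A$ be a set of individuals with $\alpha_i\le\beta_i^\gamma$. Every policy satisfies, for all $T\ge1$ and $z\ge0$,*

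$$
\sum_{i\in\mathcal A}\mu_i\,\mathbb P(U_i(T)\ge-z)\le M-cNT^{-\gamma}+CN(1+z)/T .
$$

*Proof.* Let $s$ be a large even integer. Until we fix $s$ in Step 5, no constant depends on it.

**Step 1: Prices.** Put $\rho=\gamma(1-\gamma)$. For real $t\ge0$, define

$$
\eta(t)=\frac1{1+(1+t/s)^\rho},\qquad q(t)=\eta(t)^{1/\gamma},\qquad Q(t)=\int_0^tq,\qquad \zeta(t)=\frac{q(t)}{t+s}.
$$

The functions $\eta,q,\zeta$ decrease, and $q\le\eta\le1/2$. Direct computation gives

$$
2^{-1/\gamma}\le\frac{q(t)}{(1+t/s)^{\gamma-1}}\le1,\qquad -q'=(1-\gamma)(1-\eta)\zeta,\qquad |\eta'(t)|\le\frac{\eta(t)}{t+s}.
$$

In particular, $\sum_{t\ge0}\zeta(t)\le1+1/(1-\gamma)$.

If $r>1$ and $0\le v\le(r-1)(t+s)$, then $1+(t+v)/s\le r(1+t/s)$. Hence

$$
\frac{q(t+v)}{q(t)}\ge r^{\gamma-1}\big(1-(1-r^{-\rho})\eta(t)\big)^{-1/\gamma}\ge r^{\gamma-1}\big(1+(1-r^{-\rho})\eta(t)\big).\tag{2}
$$

Fix an individual in $\mathcal A$. Let $c_0=1-\beta^{-\rho}$ and $\Gamma(t)=\int_0^t\eta q$. Since $Q(\beta t)=\beta\int_0^tq(\beta v)\,dv$ and $\alpha\le\beta^\gamma$, inequality (2) with $r=\beta$ gives

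$$
Q(\beta t)/\alpha-Q(t)\ge c_0\Gamma(t).\tag{3}
$$

We have $\Gamma(t)\ge t\eta(t)q(t)$. Also $\eta(v)q(v)\ge c(1+v)^{\gamma^2-1}$, so $Q(t)\ge\Gamma(t)\ge ct^{\gamma^2}-C$.

**Step 2: A potential.** For a constant $H\ge H_0+B$, define

$$
S(u)=\int_{\min\{u,-H\}}^{-H}\frac{dv}{f(v)},\qquad \beta(u)=1+\frac{g(u)}{f(u)} .
$$

We claim that, for large $H$ and $s$, there is $c_1\in(0,1]$ such that

$$
\frac{\beta(u)\,q(t+S(u))}{\alpha\,q(t)}\ge1+c_1\eta(t)\quad\text{whenever }u<-H\text{ and }S(u)\le(\beta-1)(t+s).\tag{4}
$$

Let $r_0=(1+\beta)/2$. If $S(u)\le(r_0-1)(t+s)$, then (2) bounds the left side below by $(\beta(u)/\beta)(\beta/r_0)^{1-\gamma}$. This is at least $1+c$ for large $H$, which we now fix.

Otherwise $|u|\ge f^-S(u)\ge c(t+s)$. By Assumption 1(c) and $\eta(t)\ge1/(2(t+s))$, we have $\beta(u)/\beta\ge1-c_0\eta(t)/4$ once $s$ is large. By (2), the left side of (4) is then at least $(1-c_0\eta/4)(1+c_0\eta)\ge1+c_0\eta/2$. This proves the claim.

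Set $\kappa=\min\{c_1/2,\ \varepsilon_0/f^+,\ c_0/(2\beta)\}$ and

$$
\Phi(t,u)=\mu Q(t)+\frac{q(t)(u+H)^+}\lambda-\frac{1-\kappa\eta(t)}\alpha\Big(Q(t+S(u))-Q(t)\Big).
$$

This function is Lipschitz in $u$. Since $\lambda=\alpha f^+$, its derivative in $u$ is almost everywhere $q(t+S(u))\psi_t(u)/\alpha$, where

$$
\psi_t(u)=\begin{cases}(1-\kappa\eta(t))/f(u),&u<-H,\\ 1/f^+,&u\ge-H.\end{cases}
$$

By (1), $f\le f^+-\varepsilon_0$ below $-H$. So $\psi_t$ is non-increasing, and $\int_u^{u+Z}\psi_t\le\psi_t(u)Z$ for either sign of $Z$.

Write $u=U(t)$, $a=a(t)$, $Z=Z(t+1)$, and $S=S(u)$. Functions $q,\eta,\zeta$ without an argument are evaluated at $t$. We have

$$
\partial_t\Phi=\mu q+\frac{q'(u+H)^+}{\lambda}+\frac{1-\kappa\eta}{\alpha}\big(q-q(t+S)\big)+\frac{\kappa\eta'}{\alpha}\big(Q(t+S)-Q(t)\big).
$$

The last term is nonpositive. Move first from $t$ to $t+1$ and then from $u$ to $u+Z$. Freezing the price factors at $(t,u)$ costs at most $C\zeta$, by Step 1 and the Lipschitz continuity of $S$. Also $-q'\ge c\zeta(t)$ on $[t,t+1]$. Therefore $\Phi(t+1,u+Z)\le\Phi(t,u)+Y+C\zeta$, where

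$$
Y=\mu q+\frac{1-\kappa\eta}\alpha\big(q-q(t+S)\big)+\frac{q(t+S)\psi_t(u)}\alpha Z-c\,\zeta\min\{(u+H)^+,s\}.
$$

Note that $|Y|\le C_1q$ for a constant $C_1\ge1$.

For $u\ge-H$, inequality (1) gives

$$
\mathbb E[Y\mid\mathcal F_t]\le qa-cq\mathbf 1\{u\le-H_0\}-c\,\zeta\min\{u+H,s\}.\tag{5}
$$

For $u<-H$, the identity $\mu+1/\alpha=1$ gives

$$
\mathbb E[Y\mid\mathcal F_t]=q-\frac{\kappa\eta q}\alpha-(1-a)(1-\kappa\eta)\frac{\beta(u)q(t+S)}\alpha .
$$

If in addition $S\le(\beta-1)(t+s)$, then (4) and $(1-\kappa\eta)(1+c_1\eta)\ge1$ yield

$$
\mathbb E[Y\mid\mathcal F_t]\le qa-\kappa\eta q/\alpha .\tag{6}
$$

If instead $S>(\beta-1)(t+s)$, then $t+S\ge\beta t$, and (3) yields

$$
\Phi(t,u)\le Q(t)-Q(\beta t)/\alpha+\kappa(\beta-1)t\eta q\le-c_0\Gamma(t)/2 .\tag{7}
$$

**Step 3: Making the potential nonnegative.** Let $b=4\alpha C_1^2/\kappa$ and $h(y)=b\log(1+e^{y/b})$. Put $K(t)=h(\Phi(t,U(t)))$.

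We have $h(y)\ge y^+$, $0<h'<1$, $h''=h'(1-h')/b$, and $|h'''|\le h''/b$. Write $\varphi=h'(\Phi(t,u))$. Since $|Y|\le b$ and $q\le\eta$, Taylor's theorem gives

$$
K(t+1)-K(t)\le\varphi Y+\varphi(1-\varphi)\frac{\kappa\eta q}{2\alpha}+C\zeta .
$$

Let $\operatorname{err}(t)=C\zeta(t)+C\exp(-ct^{\gamma^2})$. Its sum over $t$ is bounded independently of $s$. We bound the conditional drift of $K$ in three cases.

- If $u\ge-H$, then $\Phi\ge\mu Q(t)$. So $\varphi\ge1/2$ and $1-\varphi\le e^{-\mu Q(t)/b}$. The drift is at most $qa+\operatorname{err}(t)$ plus half of the two negative terms in (5).
- If (6) applies, the drift is at most $\varphi\,(qa-\kappa\eta q/(2\alpha))+\operatorname{err}(t)$. This is at most $qa-a\kappa\eta q/(2\alpha)+\operatorname{err}(t)$.
- If (7) applies, then $\varphi\le e^{-c_0\Gamma(t)/(2b)}$, and the drift is at most $\operatorname{err}(t)$.

For $t\le s$ we have $q,\eta\ge c$ and $\zeta\ge c/s$. Let $\mathcal I=[-H,-H_0]$. In all three cases,

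$$
\mathbb E[K(t+1)-K(t)\mid\mathcal F_t]\le qa+\operatorname{err}(t)-c_2\mathbf 1\{t<s\}\Big(a\mathbf 1\{u<-H\}+\mathbf 1\{u\in\mathcal I\}+\frac{\min\{(u+H)^+,s\}}s\Big).\tag{8}
$$

We may take $c_2\le q(s)=(1+2^\rho)^{-1/\gamma}$.

**Step 4: Noise forces an early loss.** Let $J\ge1$ and $k=\lceil J/z^*\rceil$. Suppose $s$ is large enough that $k\le s/2$ and $J/s\le l^k/(k+1)$.

From any state in $[-H,J-H]$, the next $k$ increments are all at most $-z^*$ with conditional probability at least $l^k$. Since $\mathcal I$ has length at least $B$, the process is then in $\mathcal I$ at one of these $k+1$ times. Hence

$$
\sum_{t<s}\mathbb P(U(t)\in\mathcal I)\ge\frac{l^k}{k+1}\sum_{t<s/2}\mathbb P(-H\le U(t)\le J-H).
$$

When $u>J-H$, the last term in the parentheses of (8) is at least $J/s$. When $u<-H$, the first term equals $a$. The expected sum of the parentheses over $t<s$ is therefore at least $(J/s)\sum_{t<s/2}\mathbb Ea(t)$. Since $K(0)\le C$, we obtain, for $T\ge s$,

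$$
\mathbb EK(T)\le C_2+\sum_{t<T}\Big(q(t)-\frac{c_2J}s\mathbf 1\{t<s/2\}\Big)\mathbb Ea(t).\tag{9}
$$

The constants $c_2,C_2$ depend on neither $J$ nor $s$, and we choose them to work for all types.

**Step 5: Summing over individuals.** Take $J=\lceil2(C_2+2)/(c_2m_0)\rceil$, and then fix $s$. The coefficients in (9) are nonnegative, and $\sum_{t<T}q(t)\le Q(T)+1$. The budget constraint gives

$$
\sum_{i\in\mathcal A}\mathbb EK_i(T)\le C_2N+M\big(Q(T)+1-c_2J/2\big)\le MQ(T)-N .
$$

We always have $K_i(T)\ge0$. On the event $U_i(T)\ge-z$, we have $K_i(T)\ge\mu_iQ(T)-Cq(T)z$. Divide by $Q(T)$ and use $Tq(T)\le Q(T)\le CT^\gamma$. This proves the proposition for $T\ge s$. For $T<s$ it holds after enlarging $C$. ∎

### A.2 From poverty rates to welfare

For $T\ge2$, define

$$
\ell=\log^2T,\qquad w(u)=\min\{1,e^{1+u/\ell}\},\qquad G_i=\sum_{t<T}\mathbb Ew(U_i(t)),\qquad X_i=\sum_{t<T}\mathbb Ea_i(t).
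$$

Then $0\le G_i\le T$ and $w(u)\le\mathbf 1\{u\ge-\ell^2\}+e^{1-\ell}$. Summing Proposition 1 over time with $z=\ell^2$ gives

$$
\sum_{i\in\mathcal A}\mu_iG_i\le MT-cNT^{1-\gamma}+CN\log^5T .\tag{10}
$$

**Lemma 1.** *Fix an individual and a constant $p\ge\lambda$. Let $\varepsilon(p)=\min\{g^+-p\mu,\ p(1-\mu)-f^-\}$. Under every policy,*

$$
\mathbb E[U(T)-U(0)]\le p(X-\mu T)-\varepsilon(p)(T-G)+C\ell .
$$

*Proof.* We may assume that $T$ is large. Let $\chi(u)=\int_{-\infty}^uw$. We claim that $\chi(U(t))$ has conditional drift at most $\lambda w(u)(a-\mu)$.

If $u>-H_0$, then $\chi$ has slope $1$ on $[u-B,u+B]$, and the claim follows from (1). If $u\le-H_0$, then $\chi''\le2w(u)/\ell$ almost everywhere on that interval. The drift is at most $w(u)(\lambda(a-\mu)-\varepsilon_0+B^2/\ell)$, and the claim follows again.

Since $\chi\ge0$ and $\chi(U(0))\le C\ell$,

$$
\sum_{t<T}\mathbb E\big[w(U(t))(a(t)-\mu)\big]\ge-C\ell .\tag{11}
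$$

If $w(u)<1$, then $u<-\ell$. Checking $a=0$ and $a=1$ gives $d(u,a)\le p(a-\mu)-\varepsilon(p)+Ae^{-\theta\ell}$. Average this bound, with weight $1-w(u)$, against the bound $\lambda(a-\mu)$ from (1). For every $u$ we get

$$
d(u,a)\le p(a-\mu)-\varepsilon(p)(1-w(u))-(p-\lambda)w(u)(a-\mu)+Ae^{-\theta\ell}.
$$

Take expectations, sum over $t<T$, and apply (11). ∎

*Proof of Theorem 1(a).* The case $T=1$ is trivial. Suppose first that $m\le\mu$, so that $R^*=(g^+/\mu)(m-\mu)$. Since $g^+/\mu>\lambda$, there is a constant $\tau>0$ with $p:=g^+/\mu-\tau\ge\lambda$ and $\tau\mu\le f^+-f^-$. Then $\varepsilon(p)=\tau\mu$. Averaging Lemma 1 over individuals gives

$$
\operatorname{Reg}_\pi(T)\ge\tau\Big(mT-\frac\mu N\sum_iG_i\Big)-C\ell .
$$

By (10), this is at least $cT^{1-\gamma}-C$.

Suppose now that $m>\mu$, so that $R^*=\lambda(m-\mu)$. By (1) and Theorem 2,

$$
\operatorname{Reg}_\pi(T)\ge\frac{\varepsilon_0}N\sum_{t<T}\sum_i\mathbb P(U_i(t)<-H_0)\ge\varepsilon_0\sum_{1\le t<T}\Big(ct^{-\gamma}-\frac Ct-\frac{m-\mu}\mu\Big)^+ .
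$$

For suitable constants $c',C'$, each summand with $C'\le t\le c'T_*$ is at least $ct^{-\gamma}/2$. Summing these terms proves the bound. ∎

### A.3 The list policy

Let $\mathcal H_t$ be the history just before the lottery at time $t$, and put

$$
\xi_i(t+1)=Z_i(t+1)-d_i(U_i(t),x_i(t)).
$$

These are martingale differences bounded by $2B$. For deterministic numbers $\vartheta_i$,

$$
\mathbb E\Big[\exp\Big(\sum_i\vartheta_i\xi_i(t+1)\Big)\,\Big|\,\mathcal H_t\Big]\le\exp\big(CN\max_i\vartheta_i^2\big).\tag{12}
$$

To see this, split $\xi_i$ into $Z_i-d_i(U_i,a_i)$ and $(a_i-x_i)(f_i+g_i)(U_i)$. Given $\mathcal F_t$, the first parts are independent, centered, and bounded. The weighted sum of the second parts is a martingale over at most $N$ rounding steps, each of which changes two coordinates. Apply Azuma–Hoeffding to the two sums in turn.

**Lemma 2 (Served individuals settle).** *There are constants $C_3,C_4$ with the following property. Let $\delta(t)=C_4L(t)^2/t+N^{-1/2}$. For each deterministic set $I$ and time $t\ge C_3$, there is an event $E(I,t)$ of probability at most $Ct^{-10}$, outside which the following holds.*

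*Suppose each $i\in I$ is served throughout $[s_i,t)$, where $s_i\ge C_3$ is an integer with $\beta_is_i+s_i^{3/4}\le t$. Then*

$$
\sum_{i\in I}y_i(t)\le\sum_{i\in I}\mu_i+N\delta(t),\qquad \#\{i\in I:U_i(t)\le L(t)\}\le N/t^2 .
$$

*Proof.* We take $C_3$ large. Write $L=L(t)$ and $W=\lceil L^2\rceil$, and call $[t-W,t]$ the window. For a given individual, let $\omega=\lambda/L$ and $\delta_0=\min\{\mu,1-\mu\}/2$. Define

$$
V(t-W)=0,\qquad V(r+1)=(1-\omega)V(r)+\xi(r+1).
$$

Call the individual *typical* if the following hold.

- (i) $\sum_{v=1}^{r}\xi(v)\ge-t^{2/3}$ for all $r\le t$.
- (ii) $\sum_{v=r+1}^{r'}\xi(v)\ge-L/4-f^-(r'-r)/2$ for all $r<r'\le t$.
- (iii) $|V(r)|\le\delta_0L$ throughout the window.

The squared weights in $V(r)$ sum to at most $1/\omega$. By Azuma–Hoeffding, each of these inequalities fails with probability at most $2e^{-cL}$. For (ii) we use $(x+y)^2\ge4xy$. An individual is therefore atypical with probability at most $Ct^{-12}$.

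Let $E(I,t)$ be the event that more than $N/t^2$ individuals are atypical or that $\sum_{i\in I}V_i(t)<-L\sqrt N$. The first possibility has probability at most $Ct^{-10}$, by Markov's inequality. By (12), $\mathbb E\exp(\vartheta\sum_{i\in I}V_i(t))\le\exp(CNL\vartheta^2)$. So the second has probability at most $e^{-cL}$.

Now consider a typical individual who satisfies the hypothesis, with starting time $s_i$.

*Welfare is at least $L/2$ in the window.* Let $r'$ lie in the window. Suppose first that $U(r)\le L(r)$ throughout $[s_i,r')$. Then the individual is treated at all these times, and (i) gives

$$
U(r')\ge-D-g^+s_i+f^-(r'-s_i)-t^{2/3}=f^-(r'-\beta s_i)-D-t^{2/3}\ge L/2 .
$$

The last step uses $t-\beta s_i\ge ct^{3/4}$. This follows from the hypothesis if $t\le2\beta s_i$, and is immediate otherwise.

In the remaining case, let $r$ be the last time in $[s_i,r')$ with $U(r)>L(r)$. The line has slope at most $f^-/2$ after time $C_3$. By (ii),

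$$
U(r')\ge L(r)-g^++f^-(r'-r-1)-\frac L4-\frac{f^-(r'-r)}2\ge L(r')-\frac L4-2B\ge \frac L2 .
$$

*The claim settles near $\mu$.* For $r\in[t-W,t)$ we have $0\le L/L(r)-1\le CW/t$. Hence

$$
x(r)\ge y(r)\ge\operatorname{clip}(2-U(r)/L)-CW/t .
$$

Since $U(r)\ge L/2$, we also have $d(U(r),x(r))\ge\lambda(x(r)-\mu)-Ae^{-\theta L/2}$. Define

$$
\Delta(r)=(2-\mu)L+V(r)-U(r),\qquad \mu_r=\mu-V(r)/L .
$$

Then $\Delta(r)\le2L$, $\mu_r\in[\delta_0,1-\delta_0]$, and $2-U(r)/L=\mu_r+\Delta(r)/L$. The noise cancels in the increments of $\Delta$, leaving

$$
\Delta(r+1)\le\Delta(r)-\lambda\big[\operatorname{clip}(\mu_r+\Delta(r)/L)-\mu_r\big]+CW/t .
$$

If $\Delta(r)\le0$, the bracket is at least $\Delta(r)/L$. If $\Delta(r)>0$, it is at least $\delta_0\Delta(r)/(2L)$. In both cases,

$$
\Delta(r+1)^+\le(1-\delta_0\omega/2)\,\Delta(r)^++CW/t .
$$

Iterating over the window gives $\Delta(t)\le CL^3/t$. Therefore

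$$
2-U(t)/L\le\mu-V(t)/L+CL^2/t .
$$

The right side lies in $(0,1)$. It follows that $U(t)>L$ and that $y(t)$ is at most the right side.

Finally, every individual has $y(t)\le1$ and $|V(t)|/L\le2B/\lambda$. Summing over $I$ outside $E(I,t)$ proves both conclusions. ∎

We enlarge $C_3$ so that $\delta$ decreases on $[C_3,\infty)$.

*Proof of Theorem 3.* For an integer $s\ge C_3$, set $t_0=s$, $n_0=0$, and

$$
t_{j+1}=\lceil\beta t_j+t_j^{3/4}\rceil,\qquad n_{j+1}=\min\big\{N,\ n_j+\lfloor M-\mu n_j-N\delta(t_j)\rfloor^+\big\}.
$$

These sequences are deterministic. We have $s\beta^j\le t_j\le Cs\beta^j$, because $\prod_j(1+2t_j^{-1/4})\le C$. Write $[n]=\{1,\dots,n\}$. Let $E_s$ be the union of the events $E([n_j],t)$ over $j\ge0$ and $t\ge t_{j+1}$. Then $\mathbb P(E_s)\le Cs^{-9}$.

Outside $E_s$, everyone in $[n_j]$ is served from time $t_j$ on. This is trivial for $j=0$. Suppose it holds for $j$ and that $n_{j+1}>n_j$. At any time $t\ge t_{j+1}$, Lemma 2 bounds the total claim of $[n_{j+1}]$ by

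$$
\mu n_j+N\delta(t_j)+(n_{j+1}-n_j)\le M .
$$

All these claims are granted, which completes the induction.

Let $D_j=m/\mu-n_j/N$. As long as $n_{j+1}<N$,

$$
D_{j+1}\le(1-\mu)D_j+\delta(t_j)+1/N .
$$

Here $1-\mu=\beta^{-\gamma}$ and $\delta(t_j)\le C\beta^{-j(1+\gamma)/2}+N^{-1/2}$. Hence either $n_j=N$ or $D_j\le C\beta^{-\gamma j}+C/\sqrt N$. Moreover, $(n^*-n_j)/N\le D_j-(m/\mu-1)^+$.

For $t_{j+1}\le t<t_{j+2}$ we have $\beta^{-j}\le Cs/t$. The second conclusion of Lemma 2 now gives the bound of the theorem outside $E_s$, with $s$ in place of $\sigma$. For $t<t_1$ that bound is trivial once $C$ is large.

Let $\sigma$ be the least integer $s\ge C_3$ for which $E_s$ does not occur. Then $\mathbb P(\sigma>s)\le Cs^{-9}$, so $\mathbb E\sigma^2\le C$. ∎

*Proof of Theorem 1(b).* Suppose $m\le\mu$. Each $i>n^*$ has $\mathbb E[U_i(T)-U_i(0)]\ge-g^+T$, and there are at most $N(1-m/\mu)+1$ such individuals. Each $i\le n^*$ has

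$$
U_i(T)-U_i(0)\ge-D-BT\,\mathbf 1\{U_i(T)\le L(T)\}.
$$

Theorem 3 then gives regret at most $CT^{1-\gamma}+CT/\sqrt N$.

Suppose $m>\mu$. We have $d_i(u,a)\ge\lambda(a-\mu)-B\mathbf 1\{u\le L(t)\}-Ae^{-\theta L(t)}$, and the last term is summable in $t$. By Theorem 3,

$$
\operatorname{Reg}_{\rm list}(T)\le C+\frac{CT}{\sqrt N}+B\sum_{1\le t<T}\mathbb E\Big(C(\sigma/t)^\gamma-\frac{m-\mu}{2\mu}\Big)^+ .
$$

Each summand is at most $Ct^{-\gamma}$. The inequality $(x-y)^+\le x^{2/\gamma}y^{1-2/\gamma}$, valid for $x,y>0$, also gives

$$
\mathbb E\Big(C(\sigma/t)^\gamma-\frac{m-\mu}{2\mu}\Big)^+\le C(m-\mu)(T_*/t)^2 .\tag{13}
$$

Use the first bound for $t\le T_*$ and (13) for $t>T_*$. Since $(m-\mu)T_*=T_*^{1-\gamma}$, the sum is at most $C\min\{T,T_*\}^{1-\gamma}$. ∎

*Proof of Corollary 1.* The lower bound is Theorem 2 with $z=0$. For the upper bound, the condition on $N$ makes the term $C/\sqrt N$ in Theorem 3 at most $(m-\mu)/(2\mu)$. Now apply (13), and note that $(m-\mu)T_*^2\ge1$. ∎

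## B Proof for heterogeneous populations

*Proof of Theorem 4.* Let $p^*$ be the smallest yield on which a positive amount is spent. Every higher yield is used in full, so

$$
R^*=p^*m+\sum_k\nu_kv_k,\qquad v_k:=-g_k^++\mu_k(\iota_k-p^*)^++(1-\mu_k)(\lambda_k-p^*)^+.\tag{14}
$$

**Lower bound in (a).** Choose a constant $\tau>0$ such that $p=p^*-\tau$ exceeds every unused yield and $\tau\mu_k\le f_k^+-f_k^-$ for all $k$. In particular, $p>\lambda_k$ for all $k$.

For $k\in\mathcal K$ we have $\varepsilon_k(p)\ge\tau\mu_k$ and $v_k=-p^*\mu_k$. Lemma 1 bounds the expected gain of an individual of this type by $pX_i+v_kT+\tau\mu_kG_i+C\ell$.

For $k\notin\mathcal K$ we have $\varepsilon_k(p)=g_k^+-p\mu_k<0$ and $v_k=-g_k^+$. Since $G_i\ge0$, Lemma 1 gives the bound $pX_i+v_kT+C\ell$.

Let $\mathcal A$ consist of all individuals with types in $\mathcal K$. Summing these bounds and using (14),

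$$
N\operatorname{Reg}_\pi(T)\ge\tau\Big(MT-\sum_{i\in\mathcal A}\mu_iG_i\Big)-CN\ell .
$$

Now apply (10) with exponent $\gamma^*$.

**Lower bound in (b).** If $\lambda_k\le p^*$, apply Lemma 1 with $p=p^*$ and use $-\varepsilon_k(p^*)\le(p^*\mu_k-g_k^+)^+$. If $\lambda_k>p^*$, use (1) and $X_i\le T$. In both cases the expected gain is at most $p^*X_i+v_kT+C\ell$. Summing and using (14) proves the bound.

**The list.** Regret is always at most $CT$, so we may assume that $N$ is large. Let $\mathcal S_k$ contain as many individuals of type $k$ as the maintenance spending on that type supports, rounded down. Let $\mathcal S=\bigcup_k\mathcal S_k$ and $n^*=|\mathcal S|$. Put $\mathcal S$ first on the list.

In case (a), choose $k^*\in\mathcal K$ with $\gamma_{k^*}=\gamma^*$, and put $\mathcal S_{k^*}$ last within $\mathcal S$. This final block has at least $cN$ members. In case (b), give any surplus first to the members of $\mathcal S$, in decreasing order of $\lambda_i$.

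For $n\le n^*$, let $F(n)=(M-\sum_{i\le n}\mu_i)/N\ge0$. Starting from $t_0=s$ and $n_0=0$, define

$$
t_{j+1}=\lceil b_jt_j+t_j^{3/4}\rceil,\qquad n_{j+1}=\min\big\{n^*,\ n_j+\lfloor NF(n_j)-N\delta(t_j)\rfloor^+\big\},
$$

with factors $b_j>1$ chosen below. Unless $n_{j+1}=n^*$,

$$
F(n_{j+1})\le\big(1-\min_k\mu_k\big)F(n_j)+\delta(t_j)+1/N .\tag{15}
$$

In case (a), $F\ge c$ before the final block. In case (b), $F\ge c$ on all of $[0,n^*]$. By (15), there is a constant $j_0$ such that, for $s,N\ge C$, the index $n_{j_0}$ lies in the final block in case (a) and equals $n^*$ in case (b).

Take $b_j=\max_k\beta_k$, except that in case (a) we take $b_j=\beta_{k^*}$ for $j>j_0$. Then every $i\in(n_{j-1},n_j]$ has $\beta_i\le b_j$. Apply Lemma 2 with $s_i=t_j$ for these individuals. The induction in the proof of Theorem 3 shows that $[n_j]$ is served from time $t_j$ on, outside an event of probability at most $Cs^{-9}$. Add the events $E(\mathcal S_k,t)$ for all $k$ and $t\ge s$ to this event, and define $\sigma$ as before.

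**Upper bound in (a).** For $j\ge j_0$, all newly served individuals have type $k^*$. So (15) holds with the factor $1-\mu_{k^*}=\beta_{k^*}^{-\gamma^*}$. Also $cs\beta_{k^*}^j\le t_j\le Cs\beta_{k^*}^j$ and $n^*-n_j\le CNF(n_j)$. As in Theorem 3,

$$
\frac1N\,\mathbb E\,\#\{i\in\mathcal S:U_i(T)\le L(T)\}\le CT^{-\gamma^*}+C/\sqrt N .
$$

In this case $NR^*\le C-\sum_{i\notin\mathcal S}g_i^+$. The argument for $m\le\mu$ in Theorem 1(b) now gives the claimed regret.

**Upper bound in (b).** Let $t\ge C\sigma$. All of $\mathcal S$ is then served. By Lemma 2, the total claim $Y_k$ of $\mathcal S_k$ is at most $\mu_k|\mathcal S_k|+N\delta(t)$, and at most $CN/t^2$ members of $\mathcal S$ have $U_i(t)\le L(t)$.

Let $z_k^*$ be $\mu_k|\mathcal S_k|$ plus $N$ times the growth spending on type $k$. Then $z_k^*\le|\mathcal S_k|$ and $\sum_kz_k^*\le M$. The totals $z_k=\sum_{i\in\mathcal S_k}x_i(t)$ chosen by the policy maximize $\sum_k\lambda_kz_k$ subject to

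$$
Y_k\le z_k\le|\mathcal S_k|,\qquad \sum_kz_k\le M .
$$

The vector with coordinates $\max\{Y_k,z_k^*\}$ exceeds the budget by at most $CN\delta(t)$. Since $\sum_kY_k\le M$, removing that excess gives a feasible vector. Hence $\sum_k\lambda_kz_k\ge\sum_k\lambda_kz_k^*-CN\delta(t)$. By Assumption 1(c),

$$
\sum_id_i(U_i(t),x_i(t))\ge\sum_k\lambda_k\big(z_k^*-\mu_k|\mathcal S_k|\big)-\sum_{i\notin\mathcal S}g_i^+-CN\delta(t)\ge NR^*-CN\delta(t).
$$

Each period before $C\sigma$ costs at most $C$ per person. The regret is therefore at most $C\,\mathbb E\sigma+C\sum_{1\le t<T}\delta(t)\le C\log^5T+CT/\sqrt N$. ∎
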